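\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathcal B}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Estimating the adder division rate when growth is not smooth:\\
polynomial minimax rates and their limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can the division rate of the adder model be estimated from a snapshot of cell sizes? Doumic, Olivier and Robert reduced this problem to a deconvolution with an unknown kernel and described it as severely ill-posed. We show that a lack of smoothness in the growth law can make it only mildly ill-posed. We observe $n$ independent sizes in the steady state, with equal division and with known growth rate and Malthus parameter. We estimate, in $L^2$ on a compact interval, a division rate from a class of positive functions of H\"older regularity $s\geq1$. If the size-doubling time has a singular part whose Fourier transform is of order $|\xi|^{-\beta}$, the minimax rate is $n^{-s/(2s+2\beta+3)}$. For bilinear growth it is $n^{-s/(2s+7)}$. The gain has a limit: for every growth law satisfying mild two-sided bounds, the minimax risk is of larger order than $n^{-s/(2s+6)}$. Each smaller positive exponent is the exact exponent for some continuous growth law arbitrarily close to exponential growth. The estimator needs no assumption on the zeros of the Fourier transform of the kernel.
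\end{abstract}

\section*{Introduction}

The sizes of the cells in a culture are much easier to record than the history of each cell. This has motivated methods which recover the law of division from the steady size distribution. When division is triggered by size, the inversion costs one derivative \cite{PZ,DPZ,BDE}, and a rate of regularity $s$ can be estimated from $n$ cells at speed $n^{-s/(2s+3)}$ \cite{DHRR}.

Many bacteria are better described by the incremental, or adder, model, in which the trigger is the size gained since birth \cite{Taheri}. For this model and a general growth rate, Doumic, Olivier and Robert \cite{DOR} found a reconstruction formula and tested the resulting estimator numerically; see also \cite[Section 4.3]{DH}. The formula is a deconvolution whose kernel depends on the unknown division rate. They name two obstacles to an error bound. First, the Fourier transform of the kernel might vanish. Second, the speed of a deconvolution is set by the decay of that transform \cite{Fan,Johannes}, and a lower bound on the transform seems to require that the unknown have no more than a given regularity. We know of no published minimax rate for this problem.

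In this article we show that the decay of the kernel can be imposed by the \emph{growth law}, which is known, whatever the regularity of the division rate. A basic example is bilinear growth, where the speed of elongation changes at a given size. It is an idealisation of the growth curves reported for fission yeast \cite{MN}. We find the exact minimax rate for a family of such laws, and the supremum of the exponents that a growth law can give.

\subsection*{The incremental model}

The density $u(t,a,x)$ of cells of size $x$ and increment $a$ satisfies \cite{Hall,Taheri}
\[
\partial_tu+\partial_a(gu)+\partial_x(gu)+g(x)B(a)u=0,\qquad
g(x)u(t,0,x)=4\int_0^\infty g(2x)B(a)u(t,a,2x)\,da .
\]
Here $B$ is the division rate per unit of growth. Throughout, the growth rate $g$ is a Borel function such that, for some $C_g\geq 1$,
\begin{equation}\label{H0}
C_g^{-1}\min(x,1)\leq g(x)\leq C_g(1+x)^{C_g},\qquad x>0. \tag{H}
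\end{equation}
We set
\[
S_B(a)=e^{-\int_0^aB},\qquad f_B=BS_B,\qquad G(x)=\int_1^x\frac{dy}{g(y)},\qquad T(y)=G(2y)-G(y).
\]
Thus $T(y)$ is the time needed to grow from size $y$ to size $2y$. By \eqref{H0}, $0<T(y)\leq C(1+y)$ and $|T'(y)|\leq C(1+1/y)$. Functions on $(0,\infty)$ are extended by zero in convolutions and Fourier transforms. We write $v^*(z)=\int v(x)e^{izx}dx$, also for complex $z$, and $\langle\xi\rangle=1+|\xi|$.

\subsection*{Steady state and doubling time}

Consider a solution $e^{\lambda t}U(a,x)$. Integration along characteristics, as in \cite[Section 1]{DOR}, gives $g(x)U(a,x)=e^{-\lambda G(x)}\GG_B(x-a)S_B(a)$, and the boundary condition becomes
\begin{equation}\label{fix}
\GG_B(y)=4e^{-\lambda T(y)}(\GG_B\star f_B)(2y).
\end{equation}
By the \emph{steady state} we mean the solution with $\lambda=\lambda_B>0$ in which $\GG_B\geq0$ has a finite exponential moment and $U$ has mass one (Lemma \ref{lem:steady}). Its size marginal, written $U_{B,x}$ in \cite{DOR}, is
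\begin{equation}\label{marg}
U_B=\frac{e^{-\lambda G}}{g}\,\NN_B,\qquad \NN_B=\GG_B\star S_B .
\end{equation}
The reconstruction formula of \cite{DOR} is $f_B^*(z)=1+iz\,\NN_B^*(z)/\GG_B^*(z)$.

The convolution in \eqref{fix} smooths, so the regularity of $\GG_B$ is limited only by the factor $e^{-\lambda T}$. This suggests the following assumptions, for $\beta>3/2$. They involve $g$ alone.
\begin{itemize}
\item[$(\mathrm H_\beta^+)$] On $(0,\infty)$ we have $T=T_0+T_1$, where $T_1\in C^\infty(\R)$ has bounded derivatives of every order $\geq1$, $T_0$ is continuous with compact support in $(0,\infty)$, and $|T_0^*(\xi)|\leq C\langle\xi\rangle^{-\beta}$ on $\R$.
\item[$(\mathrm H_\beta)$] In addition, there are $c,\ell>0$ such that $\max_{[\xi,\xi+\ell]}|T_0^*|\geq c\,\xi^{-\beta}$ for all large $\xi$.
\end{itemize}

\subsection*{Mathematical formulation of the problem}

Fix $s\geq1$, an interval $I=[a_1,a_2]$ with $0<a_1<a_2$, and an open interval $J\supset I$ with compact closure in $(0,\infty)$. The H\"older space $C^s$ is defined by writing $s=k+\alpha$ with $k$ an integer and $0<\alpha\leq1$. Let $\BB=\BB(s,L)$ be the set of locally Lipschitz functions $B$ on $[0,\infty)$ such that
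\[
B(0)=0,\qquad B(a)\geq L^{-1}\min(a,1)^L,\qquad |B'(a)|\leq L(1+a)^L,\qquad \|B\|_{C^s(J)}\leq L .
\]
This set is compact for locally uniform convergence. For large $L$ it contains the test case $B(a)=a^2$ of \cite{DOR}. We always take $L\geq2$ so large that $\BB(s,L-1)$ contains a function which is constant for large $a$.

We observe $X_1,\dots,X_n$, independent with density $U_B$. The minimax risk is
\[
R_n(g)=\inf_{\widehat B}\ \sup_{B\in\BB}\ \big(\E_B\|\widehat B-B\|^2_{L^2(I)}\big)^{1/2},
\]
where, as in \cite{DOR}, estimators may use $g$ and the true value $\lambda_B$.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}\centering
How does the order of $R_n(g)$ depend on $g$,\\
and how small can a growth law make it?
\end{minipage}}
\end{center}

In Section \ref{sec:det} we transfer the Fourier decay of $T_0$ to $\GG_B$, uniformly in $B$. Section \ref{sec:stat} builds an estimator and Section \ref{sec:low} proves lower bounds. Together they give
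\[
R_n(g)\asymp n^{-\frac{s}{2s+2\beta+3}}\ \text{ under \eqref{H0} and }(\mathrm H_\beta),
\qquad
n^{\frac{s}{2s+6}}R_n(g)\to\infty\ \text{ under \eqref{H0} alone.}
\]
Section \ref{sec:ex} shows that bilinear growth has $\beta=2$ and that every $\beta>3/2$ occurs, so the exponent $s/(2s+6)$ is sharp. Section \ref{sec:disc} discusses the scope of these results.

The constants $c,C>0$ may depend on $g,s,L,I,J$ and on fixed auxiliary functions. They do not depend on $B\in\BB$, on $n$ or on the bandwidth.

\section{The convolution kernel in a deterministic setting}\label{sec:det}

With $\mu=1/(4L)$ and some $M$, all $B\in\BB$ satisfy
\begin{equation}\label{F}
\max\big(S_B(a),f_B(a),|f_B'(a)|\big)\leq Me^{-2\mu a}.
\end{equation}
The results of this section also hold for any other pair $(M,\mu)$, on the compact subset of $\BB$ where \eqref{F} is true. We use this freedom in Section \ref{sec:low}. Note that $f_B$ is Lipschitz on $\R$, because $B(0)=0$.

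Put $\|v\|_{p,\mu}=\|e^{\mu x}v\|_{L^p(0,\infty)}$ and let $L^p_\mu$ be the corresponding space. Young's inequality holds for these norms. Define $A_{\lambda,f}v(y)=4e^{-\lambda T(y)}(v\star f)(2y)$. For $\lambda\geq0$,
\begin{equation}\label{Abound}
|A_{\lambda,f}v(y)|\leq4e^{-\lambda T(y)-2\mu y}\|v\star f\|_{\infty,\mu}
\leq 4e^{-2\mu y}\|v\|_{1,\mu}\|f\|_{\infty,\mu}.
\end{equation}
Let $r(\lambda,f)$ be the spectral radius of $A_{\lambda,f}$ on $L^1_\mu$. The first lemma follows the approach that Gabriel and Martin \cite{GM} used for $g(x)=x$.

\begin{lemma}\label{lem:steady}
Assume \eqref{H0} and let $B\in\BB$.
\begin{itemize}
\item[(i)] For $\lambda\geq0$, $A_{\lambda,f_B}$ is compact and $r(\lambda,f_B)>0$ is an algebraically simple eigenvalue. This eigenvalue and its spectral projector are $C^1$ in $(\lambda,f_B)$, for the norm $\|\cdot\|_{\infty,\mu}$ on $f_B$, and $\partial_\lambda r<0$.
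\item[(ii)] The steady state exists and is unique, and $\lambda_B$ is characterised by $r(\lambda_B,f_B)=1$. The kernel $\GG_B$ is positive on $(0,\infty)$. The map $B\mapsto(\lambda_B,\GG_B)\in(0,\infty)\times L^1_\mu$ is continuous.
\item[(iii)] The kernel is Lipschitz on $\R$, with $\GG_B+|\GG_B'|\leq Ce^{-2\mu y}$. Setting $\LL_B=e^{-\lambda G}(\GG_B\star f_B)$, we have $U_B(x)+\LL_B(x)\leq C_k\min(x^k,e^{-\mu x})$ for every $k\geq0$, and
\begin{equation}\label{dil}
\lambda U_B+(gU_B)'=4\LL_B(2\,\cdot)-\LL_B,\qquad \GG_B(y)=4e^{\lambda G(y)}\LL_B(2y).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For $\|v\|_{1,\mu}\leq1$, the function $(v\star f_B)(2y)$ and its derivative are $O(e^{-2\mu y})$. Hence $A=A_{\lambda,f_B}$ is compact. If $v\geq0$ is non-zero and its support starts at $y_0$, then $A^kv>0$ on $(2^{-k}y_0,\infty)$. Hence $A$ is irreducible.

A compact, positive, irreducible operator on $L^1$ has a positive spectral radius \cite{dP}. This radius is an algebraically simple eigenvalue, with a positive eigenfunction $v$ and a strictly positive adjoint eigenfunction $\psi$ \cite[Chapter V]{Sch}. The spectral radius is continuous on compact operators, and $A_{\lambda,f}$ is $C^1$ in $(\lambda,f)$ by \eqref{Abound}. Perturbation theory for a simple isolated eigenvalue \cite{Kato} gives (i), with $\partial_\lambda r=-r\langle\psi,Tv\rangle/\langle\psi,v\rangle$.

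Since $\int A_{0,f_B}v=2\int v$, we have $r(0,f_B)=2$. By \eqref{Abound}, $r\to0$ as $\lambda\to\infty$. So $r=1$ at a unique $\lambda_B>0$, which is continuous in $B$. A non-zero nonnegative solution of \eqref{fix} in $L^1_\mu$ forces $r=1$, as one sees by pairing with $\psi$. As $\mu$ may be decreased at will, uniqueness follows.

Normalise $\GG_B$ temporarily by $\|\GG_B\|_{1,\mu}=1$. It is then continuous in $B$, and $\GG_B\leq Ce^{-2\mu y}$. Iterating $\GG_B(y)\leq4M\int_0^{2y}\GG_B$ gives $\GG_B(y)\leq C_ky^k$. By \eqref{H0}, $e^{-\lambda G}$ and $1/g$ are bounded by $C(1+1/x)^C$. This proves the bounds on $U_B$ and $\LL_B$. By dominated convergence $\int U_B$ is a positive continuous function on the compact set $\BB$, so we may divide by it. Finally,
\[
\GG_B'(y)=-\lambda T'(y)\GG_B(y)+8e^{-\lambda T(y)}(\GG_B\star f_B')(2y)
\]
gives the bound on $\GG_B'$, and \eqref{dil} follows from \eqref{fix} and $\NN_B'=\GG_B-\GG_B\star f_B$.
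\end{proof}

We measure the size of $\GG_B^*$ near a complex frequency $\zeta$, with $\operatorname{Im}\zeta\geq2$, by
\[
m_B(\zeta)=\max_{0\leq\rho\leq1}\ \min_{|z-\zeta|=\rho}|\GG_B^*(z)| .
\]
This number is always positive, because $\GG_B^*$ is holomorphic and not identically zero.

\begin{prop}\label{prop:kernel}
Assume \eqref{H0}.
\begin{itemize}
\item[(i)] Under $(\mathrm H^+_\beta)$, $|\GG_B^*(\xi+it)|\leq C\langle\xi\rangle^{-\beta}$, uniformly for $B\in\BB$, $\xi\in\R$ and $t$ in a compact subset of $[-\mu,\infty)$.
\item[(ii)] Under $(\mathrm H_\beta)$, for each $\bar\gamma\geq2$ there is $c>0$ such that $m_B(\zeta)\geq c|\zeta|^{-\beta}$ for all $B\in\BB$ and $2\leq\operatorname{Im}\zeta\leq\bar\gamma$.
\end{itemize}
\end{prop}

\begin{remark}
One cannot hope to prove that $\GG_B^*$ never vanishes. For $g(x)=\tau x$ we have $\lambda=\tau$, and \eqref{fix} reads $\GG_B^*(2\xi)=\GG_B^*(\xi)f_B^*(\xi)$. Let $f_B$ be the convolution of the density $e^{-a}$ with the uniform density on $[0,a_0]$, where $a_0<\inf J$. Then $B\in\BB$ for large $L$, and $\GG_B^*(4\pi/a_0)=0$.
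\end{remark}

\begin{proof}
For $v\in L^1(\R)$ put $[v]_\alpha=\sup_\xi\langle\xi\rangle^\alpha|v^*(\xi)|$. For $\beta>1$ and $0\leq\alpha\leq\beta$,
\begin{equation}\label{prod}
[vw]_\alpha\leq C[v]_\beta[w]_\alpha .
\end{equation}
Indeed, $\langle\eta\rangle^{-\beta}\langle\xi-\eta\rangle^{-\alpha}$ is at most $C\langle\xi\rangle^{-\alpha}\langle\eta\rangle^{-\beta}$ if $|\xi-\eta|\geq|\xi|/2$, and at most $C\langle\xi\rangle^{-\alpha}\langle\xi-\eta\rangle^{-\beta}$ otherwise. In particular, multiplication by a Schwartz function is bounded for every $[\cdot]_\alpha$.

\step{First step. Upper bound.}
Let $Q_B=e^{\lambda T_0}\GG_B$. By \eqref{fix}, for $t\geq-\mu$,
\[
e^{-ty}Q_B(y)=\omega_t(y)\,\big((e^{\mu\cdot}\GG_B)\star(e^{\mu\cdot}f_B)\big)(2y),
\]
where $\omega_t$ is a Schwartz function equal to $4e^{-\lambda T_1(y)-(t+2\mu)y}$ for $y\geq0$. By \eqref{F}, $[e^{\mu\cdot}f_B]_1\leq C$. Expanding $e^{-\lambda T_0}$ in its power series and using \eqref{prod}, we obtain
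\[
[e^{-t\cdot}\GG_B]_{\min(\alpha+1,\beta)}\leq C[e^{-t\cdot}Q_B]_{\alpha+1}\leq C[e^{\mu\cdot}\GG_B]_\alpha ,
\]
locally uniformly in $t$. Take $t=-\mu$ and start from $\alpha=0$. Finitely many iterations give $[e^{\mu\cdot}\GG_B]_\beta\leq C$. One more application proves (i), and also
\begin{equation}\label{Q}
[Q_B]_{\beta+1}\leq C.
\end{equation}

\step{Second step. Reduction of (ii) to a limit at high frequency.}
Suppose that $\langle\xi_j\rangle^\beta m_{B_j}(\xi_j+i\gamma_j)\to0$, with $B_j\in\BB$ and $2\leq\gamma_j\leq\bar\gamma$. The kernels are real, so we may take $\xi_j\geq0$. After extraction, $B_j\to B$, $\gamma_j\to\gamma$ and $\xi_j\to\xi_\infty\in[0,\infty]$. By (i) and Montel's theorem, we may also assume that
\[
H_j(z)=\langle\xi_j\rangle^\beta\GG_{B_j}^*(\xi_j+z)
\]
converges locally uniformly on $\{\operatorname{Im}z>-\mu\}$ to a holomorphic function $H$. This function has a zero on every circle of centre $i\gamma$ and radius at most one. Thus $H=0$. If $\xi_\infty$ were finite we would get $\GG_B^*=0$, so $\xi_j\to\infty$.

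By \eqref{prod}, $[yT_0]_\beta<\infty$. The functions $\langle\xi_j\rangle^\beta T_0^*(\xi_j+\cdot)$ and their derivatives are therefore locally bounded, uniformly in $j$. A subsequence converges locally uniformly to a bounded function $\Theta$ on $\R$. By $(\mathrm H_\beta)$, $\Theta$ is not identically zero.

\step{Third step. A Leibniz rule.}
For a sequence with $\sup_j[v_j]_\beta<\infty$, write $v_j\to(v,\dot v)$ if, pointwise on $\R$,
\[
v_j^*\to v^*\qquad\text{and}\qquad\langle\xi_j\rangle^\beta v_j^*(\xi_j+\cdot)\to\dot v .
\]
For $v^*\in L^1$ and $F$ bounded, set $v\bullet F=(2\pi)^{-1}v^*\star F$. Then $(vw)\bullet F=v\bullet(w\bullet F)$. We claim that if $v_j\to(v,\dot v)$ and $w_j\to(w,\dot w)$, then
\begin{equation}\label{leib}
v_jw_j\to(vw,\ v\bullet\dot w+w\bullet\dot v).
\end{equation}
To see this, split the convolution at its midpoint:
\[
2\pi(v_jw_j)^*(\xi_j+t)=\int_{-\infty}^{(\xi_j+t)/2}\big(v_j^*(\eta)w_j^*(\xi_j+t-\eta)+w_j^*(\eta)v_j^*(\xi_j+t-\eta)\big)d\eta .
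\]
For fixed $t$ and large $j$, the integrand multiplied by $\langle\xi_j\rangle^\beta$ is bounded by $C\langle\eta\rangle^{-\beta}$. Both limits in \eqref{leib} follow by dominated convergence. This is the Banach algebra argument of Chover, Ney and Wainger \cite{CNW}, used here on the Fourier side.

\step{Fourth step. Conclusion.}
We have $T_0\to(T_0,\Theta)$. By \eqref{Q} and Lemma \ref{lem:steady}, $Q_{B_j}\to(Q_B,0)$. By induction,
\[
T_0^kQ_{B_j}\to\big(T_0^kQ_B,\ k(T_0^{k-1}Q_B)\bullet\Theta\big),\qquad [T_0^kQ_{B_j}]_\beta\leq C^{k+1}.
\]
We sum with the coefficients $(-\lambda_{B_j})^k/k!$ and find $H=-\lambda_B\,\GG_B\bullet\Theta$ on $\R$. Since $\lambda_B>0$, it follows that $\GG_B\bullet\Theta=0$.

Take $\kappa\in C_c^\infty(0,\infty)$ equal to one on the support of $T_0$. Applying \eqref{leib} to $T_0=\kappa T_0$ gives $\Theta=\kappa\bullet\Theta$. Now $\GG_B^*\in L^1$, and $\GG_B$ does not vanish on the compact set $\operatorname{supp}\kappa$. By the local form of Wiener's lemma \cite{Katz}, there is $w$ with $w^*\in L^1$ and $w\GG_B=1$ on that set. Hence $\Theta=(\kappa w)\bullet(\GG_B\bullet\Theta)=0$, a contradiction.
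\end{proof}

\section{Statistical setting: estimation procedure}\label{sec:stat}

We keep the quotient of \cite{DOR}, with two changes. We work on the line
\[
\zeta=\xi+i\gamma,\qquad \xi\in\R,\qquad \gamma=2+C_g\lambda ,
\]
and we average the quotient over a circle chosen from the data. Complex frequencies are used in \cite{BG} to avoid the zeros of a known kernel, and the benefit of a one-sided support was observed in \cite{DM}. Division on circles of large minimum modulus is a classical device for convolution equations \cite{Ehr}.

\subsection{Estimation of the Fourier transforms $\NN_B^*$ and $\GG_B^*$}

Fix a smooth $\kappa$ with values in $[0,1]$, equal to $1$ on $(0,1]$ and to $0$ on $[2,\infty)$. Let $\varphi_z(x)=2e^{\lambda G(x/2)+izx/2}$ and
\[
\Psi_z(x)=\sum_{k\geq1}2^{-k}(\kappa\varphi_z)(2^kx)-\sum_{k\geq0}2^k\big((1-\kappa)\varphi_z\big)(2^{-k}x).
\]
At most $1+|\log_2x|$ terms are non-zero, and $2\Psi_z(x/2)-\Psi_z(x)=\varphi_z(x)$. This is a dual version of the gluing of the two inverses of the dilation equation \eqref{dil} in \cite{BDE,DOR}. Define the entire functions
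\[
\widehat\NN(z)=\frac1n\sum_{j=1}^ng(X_j)e^{\lambda G(X_j)+izX_j},\qquad
\widehat\GG(z)=\frac1n\sum_{j=1}^n(\lambda\Psi_z-g\Psi_z')(X_j),
\]
where $\Psi_z'$ is computed with $G'=1/g$.

\subsection{Estimation of the Fourier transform $f_B^*$}

For each $\zeta$, let $\widehat\rho$ be the smallest $\rho\in[0,1]$ which maximises $\min_{|z-\zeta|=\rho}|\widehat\GG(z)|$, and let $\widehat m$ be the maximum. If $\widehat m=0$, set $\widehat F(\zeta)=0$. Otherwise let $\widehat F(\zeta)$ be the projection on the closed unit disc of
\[
\frac1{2\pi}\int_0^{2\pi}\Big(1+iz\frac{\widehat\NN(z)}{\widehat\GG(z)}\Big)\Big|_{z=\zeta+\widehat\rho e^{i\vartheta}}\,d\vartheta .
\]

\subsection{Reconstruction of $B$}

Let $K\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Let $\varpi=\inf_{B\in\BB}S_B(a_2)>0$. For a bandwidth $h>0$, set
\[
\widehat f_h(a)=\frac1{2\pi}\int_\R\widehat F(\zeta)K^*(h\zeta)e^{-ia\zeta}d\xi,\qquad
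\widehat S_h(a)=\frac1{2\pi}\int_\R\frac{\widehat F(\zeta)-1}{i\zeta}K^*(h\zeta)e^{-ia\zeta}d\xi,
\]
and $\widehat B_h=\operatorname{Re}\widehat f_h/\max(\operatorname{Re}\widehat S_h,\varpi)$.

\begin{prop}\label{prop:upper}
Assume \eqref{H0}. For $B\in\BB$ and $h<\min(1,\operatorname{dist}(I,\partial J))$,
\begin{equation}\label{risk}
\E_B\|\widehat B_h-B\|_{L^2(I)}^2\leq Ch^{2s}+C\int_\R|K^*(h\zeta)|^2\min\Big(1,\frac{|\zeta|^2}{n\,m_B(\zeta)^2}\Big)d\xi .
\end{equation}
If $(\mathrm H_\beta)$ holds, the choice $h\asymp n^{-1/(2s+2\beta+3)}$ gives $R_n(g)\leq Cn^{-s/(2s+2\beta+3)}$.
\end{prop}

\begin{proof}
\emph{First step. The empirical transforms.}
Let $|z-\zeta|\leq2$. Since $G(x)\leq C_gx$, we have $|e^{\lambda G(x)+izx}|\leq1$. Consequently
\[
|\Psi_z(x)|\leq C(1+x),\qquad|\Psi_z'(x)|\leq C|\zeta|(1+1/x)(1+|\log x|).
\]
The decay in Lemma \ref{lem:steady} allows us to integrate by parts, and \eqref{dil} gives
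\[
\E_B\widehat\GG(z)=\int\big(4\LL_B(2x)-\LL_B(x)\big)\Psi_z(x)\,dx=\int\LL_B\varphi_z=\GG_B^*(z).
\]
Also $\E_B\widehat\NN(z)=\NN_B^*(z)$. Each positive or negative moment of $U_B$ is bounded on $\BB$, so the variances of $\widehat\GG(z)$ and $z\widehat\NN(z)$ are at most $C|\zeta|^2/n$. Put
\[
Z=\sup_{|z-\zeta|\leq1}\big(|z|\,|\widehat\NN(z)-\NN_B^*(z)|+2|\widehat\GG(z)-\GG_B^*(z)|\big).
\]
A holomorphic function is bounded on the disc of radius $1$ by its $L^2$ norm on the concentric disc of radius $2$. Therefore $\E_BZ^2\leq C|\zeta|^2/n$.

\step{Second step. The quotient.}
Since $iz\NN_B^*+(1-f_B^*)\GG_B^*=0$,
\[
1+iz\frac{\widehat\NN}{\widehat\GG}-f_B^*=\frac{iz(\widehat\NN-\NN_B^*)+(1-f_B^*)(\widehat\GG-\GG_B^*)}{\widehat\GG}.
\]
In the upper half-plane $|f_B^*|\leq1$, so this expression is at most $Z/\widehat m$ in modulus on the selected circle. The mean of $f_B^*$ on that circle is $f_B^*(\zeta)$, and projection on the unit disc does not increase the error. Moreover $\widehat m\geq m_B(\zeta)-Z$. Thus $|\widehat F(\zeta)-f_B^*(\zeta)|\leq2Z/m_B(\zeta)$ when $Z\leq m_B(\zeta)/2$. The error never exceeds $2$, so in all cases
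\[
|\widehat F(\zeta)-f_B^*(\zeta)|\leq\min\big(2,\,4Z/m_B(\zeta)\big).
\]

\step{Third step. Inverse Fourier transforms.}
Let $K_h=h^{-1}K(\cdot/h)$. By Plancherel's identity,
\[
\int_\R|\widehat f_h-K_h\star f_B|^2e^{-2\gamma a}da=\frac1{2\pi}\int_\R|K^*(h\zeta)|^2|\widehat F(\zeta)-f_B^*(\zeta)|^2d\xi .
\]
The same holds for $\widehat S_h-K_h\star S_B$, with an extra factor $|\zeta|^{-2}\leq1$. The number $\gamma$ is bounded on $\BB$. The functions $f_B$ and $S_B$ are bounded in $C^s(J)$, so both smoothing errors are $O(h^s)$ on $I$. On $I$ we also have
\[
|\widehat B_h-B|\leq\varpi^{-1}\big(|\widehat f_h-f_B|+B|\widehat S_h-S_B|\big).
\]
This proves \eqref{risk}. Finally $|K^*(h\zeta)|\leq C_k\langle h\xi\rangle^{-k}$ for every $k$. Under $(\mathrm H_\beta)$, Proposition \ref{prop:kernel} therefore bounds the integral in \eqref{risk} by $Cn^{-1}h^{-2\beta-3}$.
\end{proof}

\section{Lower bounds}\label{sec:low}

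Two features distinguish the problem from an ordinary deconvolution. A change in $B$ changes the kernel. It may also change $\lambda_B$, which the statistician knows exactly, so all our alternatives must share one Malthus parameter.

Let $B_0\in\BB$ be equal to a constant $b$ for large $a$. For real $\sigma\in C_c^\infty(a_1,a_2)$ with $\|\sigma\|:=\|\sigma\|_{C^{s+1}}$ small, put
\[
S_\sigma=S_{B_0}+\sigma,\qquad f_\sigma=f_{B_0}-\sigma',\qquad B_\sigma=f_\sigma/S_\sigma .
\]
Then $B_\sigma=B_0$ outside $I$, and $\|B_\sigma-B_0\|_{C^s(J)}\leq C\|\sigma\|$. We call $B_0$ a \emph{reference rate} if $B_\sigma\in\BB$ whenever $\|\sigma\|$ is small enough. Reference rates exist by our choice of $L$. If $B_0$ is one, so is $B_\sigma$ for small $\sigma$. We index by $\sigma$ the objects attached to $B_\sigma$.

In this section $\mu=b/2$. Then \eqref{F} holds uniformly for small $\sigma$, and $S_0(a)\geq ce^{-2\mu a}$. Define
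\[
\varepsilon(\sigma)=\|\GG_0\star\sigma\|_{2,\mu},
\]
and note that $\varepsilon(\sigma)\leq C\|\sigma\|_\infty$. This would be the size of the change in $\NN_B$ if the kernel stayed fixed. The next lemma shows that it also controls the true change.

\begin{lemma}\label{lem:stab}
Assume \eqref{H0} and let $B_0$ be a reference rate. For $\|\sigma\|$ small enough, $|r(\lambda_0,f_\sigma)-1|\leq C\varepsilon(\sigma)$. If moreover $\lambda_\sigma=\lambda_0$, then
\[
\chi^2(U_\sigma|U_0):=\int_0^\infty\frac{(U_\sigma-U_0)^2}{U_0}\leq C\varepsilon(\sigma)^2 .
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_0$, $\varepsilon=\varepsilon(\sigma)$, $A_\sigma=A_{\lambda,f_\sigma}$ and $V=\GG_0\star\sigma$.

\step{First step. An approximate eigenfunction.}
Let $v=A_\sigma\GG_0=\GG_0+D_1$. Then
\[
D_1(y)=-4e^{-\lambda T(y)}V'(2y)=(P'+\lambda T'P)(y),\qquad P(y)=-2e^{-\lambda T(y)}V(2y).
\]
We have $\|P\|_{2,\mu}\leq2\varepsilon$, and $P$ is supported in $[a_1/2,\infty)$, where $T'$ is bounded. Since $P'\star f_\sigma=P\star f_\sigma'$ and $P'\star S_\sigma=P-P\star f_\sigma$, Young's inequality gives
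\begin{equation}\label{D1}
\|D_1\star f_\sigma\|_{\infty,\mu}+\|D_1\star S_\sigma\|_{2,\mu}\leq C\varepsilon .
\end{equation}
By \eqref{Abound}, the function $(A_\sigma-1)v=A_\sigma D_1$ is bounded in modulus by $C\varepsilon e^{-2\mu y}$.

Let $\Pi_\sigma$ be the spectral projector of $A_\sigma$ for $r(\lambda,f_\sigma)$. As $\|\sigma\|\to0$, $\Pi_\sigma v\to\GG_0$ in $L^1_\mu$. The identity $(r(\lambda,f_\sigma)-1)\Pi_\sigma v=\Pi_\sigma A_\sigma D_1$ proves the first claim.

Now assume $r(\lambda,f_\sigma)=1$. The operator $1-A_\sigma+\Pi_\sigma$ is close to the invertible operator $1-A_0+\Pi_0$, and it maps $\Pi_\sigma v-v$ to $A_\sigma D_1$. Hence
\[
\widetilde\GG:=\Pi_\sigma v=\GG_0+D,\qquad D=D_1+D_2,\qquad\|D_2\|_{1,\mu}\leq C\varepsilon .
\]
The function $\widetilde\GG$ is a multiple of $\GG_\sigma$. Put $\widetilde\NN=\widetilde\GG\star S_\sigma$ and $\widetilde U=e^{-\lambda G}\widetilde\NN/g$. Since $\widetilde\NN-\NN_0=V+D\star S_\sigma$, \eqref{D1} yields
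\begin{equation}\label{dN}
\|\widetilde\NN-\NN_0\|_{2,\mu}\leq C\varepsilon .
\end{equation}

\step{Second step. Small cells.}
Near zero $U_0$ vanishes to all orders, so we need a relative bound. Let $y_0=\min(a_1/4,1/(8M))$. We have $D=A_\sigma D+D_1$. On $(0,2y_0]$ this reads $D=A_\sigma D=A_0D$, because $\sigma$ vanishes on $[0,a_1]$. The first step and \eqref{Abound} give $|A_\sigma D|\leq C\varepsilon$. As $\GG_0$ is continuous and positive, there is $C_1$ such that $|D|\leq C_1\varepsilon\GG_0$ on $[y_0,2y_0]$.

Let $w=(|D|-C_1\varepsilon\GG_0)_+$, which vanishes on $[y_0,2y_0]$. Since $A_0$ is positive and fixes $\GG_0$, for $y\leq y_0$ we have
\[
w(y)\leq A_0w(y)\leq4M\int_0^{y_0}w .
\]
Integrating over $(0,y_0)$ and using $4My_0\leq1/2$, we get $w=0$ there. Since $S_\sigma=S_0$ on $[0,y_0]$, it follows that $|\widetilde U-U_0|\leq C_1\varepsilon U_0$ on $(0,y_0]$.

\step{Third step. Other cells and normalisation.}
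For $x\geq y_0$ the factor $e^{-\lambda G}/g$ is bounded, and
\[
\NN_0(x)\geq S_0(x)\int_0^{y_0}\GG_0\geq ce^{-2\mu x}.
\]
With \eqref{dN} and the second step, this gives $\int(\widetilde U-U_0)^2/U_0\leq C\varepsilon^2$. In particular $\nu=\int\widetilde U$ satisfies $|\nu-1|\leq C\varepsilon\leq1/2$. As $U_\sigma=\widetilde U/\nu$, we conclude that $\chi^2(U_\sigma|U_0)=\nu^{-2}\operatorname{Var}_{U_0}(\widetilde U/U_0)\leq C\varepsilon^2$.
\end{proof}

\begin{lemma}\label{lem:lambda}
Assume \eqref{H0}. There are a reference rate $B_0$ and $\delta>0$ such that, for every $\sigma$ with $\|\sigma\|<\delta$, one can find $\bar\sigma$ with $B_{\bar\sigma}\in\BB$ and
\[
\lambda_{\bar\sigma}=\lambda_0,\qquad\|B_{\bar\sigma}-B_\sigma\|_\infty\leq C\varepsilon(\sigma),\qquad\chi^2(U_{\bar\sigma}|U_0)\leq C\varepsilon(\sigma)^2 .
\]
\end{lemma}

\begin{proof}
Start from any reference rate and a small open ball of perturbations. If $\lambda_\sigma$ is constant on this ball, take $\bar\sigma=\sigma$ and apply Lemma \ref{lem:stab}.

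Otherwise, note that $\lambda_\sigma$ is $C^1$ along segments, by Lemma \ref{lem:steady} and the implicit function theorem. So at some point of the ball it has a non-zero derivative in some direction $k\in C_c^\infty(a_1,a_2)$. Take this point as the new reference rate. After a change of sign of $k$ if necessary, $\partial_tr(\lambda_0,f_{\sigma+tk})\geq c>0$ for small $\|\sigma\|$ and $|t|$. By Lemma \ref{lem:stab} and the intermediate value theorem, there is $t$ with $|t|\leq C\varepsilon(\sigma)$ and $r(\lambda_0,f_{\sigma+tk})=1$. Set $\bar\sigma=\sigma+tk$. Then $\|\bar\sigma-\sigma\|+\varepsilon(\bar\sigma)\leq C\varepsilon(\sigma)$, and Lemma \ref{lem:stab} applies to $\bar\sigma$.
\end{proof}

\begin{prop}\label{prop:lower}
For every growth rate satisfying \eqref{H0},
\[
n^{s/(2s+6)}R_n(g)\longrightarrow\infty .
\]
If $(\mathrm H_\beta^+)$ also holds, then $R_n(g)\geq c\,n^{-s/(2s+2\beta+3)}$ for large $n$.
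\end{prop}

\begin{corollary}\label{cor:rate}
Under \eqref{H0} and $(\mathrm H_\beta)$, Propositions \ref{prop:upper} and \ref{prop:lower} give $R_n(g)\asymp n^{-s/(2s+2\beta+3)}$.
\end{corollary}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use Assouad's hypercube method \cite{Tsy} around the reference rate of Lemma \ref{lem:lambda}.

\step{First step. The alternatives.}
Fix an integer $q\geq2$, and let $\phi$ be the $q$-th derivative of a non-zero function in $C_c^\infty(0,1)$. For a large integer $N$, let $h=(a_2-a_1)/N$ and
\[
\sigma_j(a)=\eta h^{s+1}\phi\Big(\frac{a-a_1}h-j+1\Big),\qquad
\sigma_\theta=\sum_{j=1}^N\theta_j\sigma_j,\qquad\theta\in\{-1,1\}^N .
\]
A small fixed $\eta>0$ ensures $\|\sigma_\theta\|<\delta$. On the support of $\sigma_j$,
\[
B_{\sigma_j}-B_{-\sigma_j}=-2\,\frac{S_0\sigma_j'+f_0\sigma_j}{S_0^2-\sigma_j^2},
\]
and the term in $\sigma_j'$ dominates in $L^2$ for small $h$. With $d_H$ the Hamming distance, we get
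\begin{equation}\label{sep}
\|B_{\sigma_\theta}-B_{\sigma_{\theta'}}\|_{L^2(I)}^2\geq ch^{2s+1}d_H(\theta,\theta'),\qquad
\|B_{\bar\sigma_\theta}-B_{\sigma_\theta}\|_\infty\leq Ch^{s+1}.
\end{equation}
Draw $\theta$ uniformly, and then draw the sample from $U_{\bar\sigma_\theta}$. The Malthus parameter equals $\lambda_0$ for every $\theta$, so it carries no information.

\step{Second step. The information in the sample.}
We have $|\sigma_j^*(\xi-i\mu)|\leq Ch^{s+2}\min(1,h\langle\xi\rangle)^q$. By orthogonality of the signs and Plancherel's identity,
\[
\E\,\varepsilon(\sigma_\theta)^2=\sum_j\varepsilon(\sigma_j)^2\leq CNh^{2s+4}\mathcal E(h),\qquad
\mathcal E(h)=\int_\R|\GG_0^*(\xi-i\mu)|^2\min(1,h\langle\xi\rangle)^{2q}d\xi .
\]
The mutual information between $\theta$ and the sample is at most $n\,\E\,\mathrm{KL}(U_{\bar\sigma_\theta}|U_0)$, and $\mathrm{KL}\leq\chi^2$. By Lemma \ref{lem:lambda}, there is thus $c_0>0$ such that this information is at most $N/8$ whenever
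\begin{equation}\label{cond}
nh^{2s+4}\mathcal E(h)\leq c_0 .
\end{equation}

Assume \eqref{cond}. Given an estimator $\widehat B$, let $\widehat\theta$ minimise $\|\widehat B-B_{\sigma_{\theta'}}\|_{L^2(I)}$ over $\theta'$, and put $p_j=\mathbb P(\widehat\theta_j\neq\theta_j)$. By the inequalities of Fano and Pinsker, the information on $\theta_j$ is at least $2(p_j-1/2)^2$. The signs are independent, so the sum of these informations is at most $N/8$. By the Cauchy--Schwarz inequality, $\sum_jp_j\geq N/4$. On the other hand, \eqref{sep} gives
\[
ch^{2s+1}d_H(\widehat\theta,\theta)\leq4\|\widehat B-B_{\sigma_\theta}\|_{L^2(I)}^2\leq8\|\widehat B-B_{\bar\sigma_\theta}\|_{L^2(I)}^2+Ch^{2s+2}.
\]
Taking expectations, we obtain $R_n(g)\geq ch^s$ for all small $h$ satisfying \eqref{cond}.

\step{Third step. Choice of $h$.}
Under $(\mathrm H_\beta^+)$, take $q\geq\beta$. Proposition \ref{prop:kernel}(i) gives $\mathcal E(h)\leq Ch^{2\beta-1}$. So \eqref{cond} holds when $h$ is equivalent to a small multiple of $n^{-1/(2s+2\beta+3)}$.

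Under \eqref{H0} alone, take $q=2$. By Lemma \ref{lem:steady}(iii), $e^{\mu y}\GG_0\in H^1(\R)$. Dominated convergence then gives $h^{-2}\mathcal E(h)\to0$. For any $\Lambda>0$, the choice $h\sim\Lambda n^{-1/(2s+6)}$ therefore satisfies \eqref{cond} for large $n$. Hence $\liminf n^{s/(2s+6)}R_n(g)\geq c\Lambda^s$, with $c$ independent of $\Lambda$.
\end{proof}

\section{Examples of growth laws}\label{sec:ex}

We call $g$ piecewise smooth if it is $C^\infty$ outside finitely many breakpoints, at which all its derivatives have finite one-sided limits.

\begin{prop}\label{prop:ex}
\begin{itemize}
\item[(i)] Let $g$ satisfy \eqref{H0} and be piecewise smooth. Near each of $0$ and $\infty$, assume that $g$ is constant or proportional to $x$. If $d\geq0$ is the smallest order at which $g^{(d)}$ has a jump, then $(\mathrm H_{d+2})$ holds.
\item[(ii)] For all $\beta>3/2$ and $\tau,\epsilon>0$, there is a continuous $g$ satisfying \eqref{H0} and $(\mathrm H_\beta)$, equal to $\tau x$ outside a compact subset of $(0,\infty)$, with $\sup_x|g(x)/(\tau x)-1|\leq\epsilon$.
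\end{itemize}
\end{prop}

\begin{corollary}
For bilinear growth, $g=v_1\mathbf 1_{x<x_0}+v_2\mathbf 1_{x\geq x_0}$ with $v_1,v_2,x_0>0$ and $v_1\neq v_2$, we have $R_n(g)\asymp n^{-s/(2s+7)}$. For $g(x)=\max(v,\tau x)$ with $v,\tau>0$, we have $R_n(g)\asymp n^{-s/(2s+9)}$. Moreover,
\[
\big\{\alpha>0:\ R_n(g)\asymp n^{-\alpha}\text{ for some }g\text{ satisfying \eqref{H0}}\big\}=\Big(0,\frac s{2s+6}\Big).
\]
\end{corollary}

\begin{proof}[Proof of Proposition \ref{prop:ex} and of its corollary]
(i) Take $\kappa\in C_c^\infty(0,\infty)$ equal to one near the breakpoints and near their halves. Set $T_0=\kappa T$. Since $T$ is affine near $0$ and near $\infty$, the function $T_1=T-T_0$ extends as required. The functions $T,\dots,T^{(d)}$ are continuous, and
\[
T^{(d+1)}(y)=2^{d+1}(1/g)^{(d)}(2y)-(1/g)^{(d)}(y).
\]
If $x_1$ is the smallest jump point of $g^{(d)}$, the first term jumps at $x_1/2$ and the second does not. Integration by parts gives
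\[
T_0^*(\xi)=\xi^{-d-2}\sum_jc_je^{iy_j\xi}+O(|\xi|^{-d-3}),
\]
where the sum is finite, the $y_j$ are distinct and some $c_j$ is non-zero. The mean squared modulus of this sum on $[\xi,\xi+\ell]$ is $\sum_j|c_j|^2+O(1/\ell)$, uniformly in $\xi$. A large fixed $\ell$ gives $(\mathrm H_{d+2})$.

(ii) The Rudin--Shapiro signs $e_k=\pm1$ satisfy $\sup_x|\sum_{k=1}^Ne_ke^{ikx}|\leq C\sqrt N$ for all $N$ \cite{Rudin}. Since $\beta>3/2$, summation by parts shows that
\[
W(x)=\sum_{k\geq1}e_kk^{1-\beta}\cos kx
\]
converges uniformly. Choose $\kappa\in C_c^\infty(0,\infty)$ with $\sum_{j\in\mathbb Z}\kappa(x+2\pi j)=1$, and put $w=\kappa W$. Then $w^*(k)=\pi e_kk^{1-\beta}$ for integers $k\geq1$. The rapid decay of $\kappa^*$ gives $|w^*(\xi)|\leq C\langle\xi\rangle^{1-\beta}$.

Define $g$ by $1/g(x)=1/(\tau x)+\eta w(x)$, with $\eta>0$ small. Then $g$ is continuous, satisfies \eqref{H0}, and is as close to $\tau x$ as required. We have $T=\tau^{-1}\log2+T_0$, where
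\[
T_0(y)=\eta\int_y^{2y}w,\qquad -i\xi T_0^*(\xi)=\eta\big(w^*(\xi/2)-w^*(\xi)\big).
\]
This gives $(\mathrm H_\beta^+)$. At $\xi=2k$ the right-hand side has modulus at least $\eta\pi(1-2^{1-\beta})k^{1-\beta}$. So $(\mathrm H_\beta)$ holds with $\ell=2$.

The two explicit rates follow from Corollary \ref{cor:rate} with $d=0$ and $d=1$. As $\beta$ ranges over $(3/2,\infty)$, the exponent $s/(2s+2\beta+3)$ ranges over $(0,s/(2s+6))$. Proposition \ref{prop:lower} excludes every $\alpha\geq s/(2s+6)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under $(\mathrm H_\beta)$, the formula of \cite{DOR}, averaged on circles, is rate-optimal, and the degree of ill-posedness is $\beta+1$. Both obstacles raised there disappear: zeros of $\GG_B^*$ do not affect the rate, and no upper limit on the regularity of $B$ is needed. The improvement stops well short of the size-structured case. There the degree is one, whereas here no growth law satisfying \eqref{H0} brings it down to $5/2$.

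\subsection*{The role of the doubling time}

For exactly exponential or exactly linear growth, $T$ is affine, so $(\mathrm H_\beta^+)$ holds for every $\beta$ with $T_0=0$. Proposition \ref{prop:lower} then excludes any polynomial rate on $\BB$. This supports the description of the problem as severely ill-posed in the case simulated in \cite{DOR}. By Proposition \ref{prop:ex}, that property is destroyed by arbitrarily small continuous changes of $g$. What matters is the regularity of $T$: a discontinuous growth rate with $g(2x)=2g(x)$ has a constant doubling time and also allows no polynomial rate.

\subsection*{Limits of the results}

The constant in Proposition \ref{prop:kernel}(ii) comes from compactness and is not explicit. We therefore do not say how large a sample must be to benefit from a weak singularity. The bandwidth depends on $s$, and we have not studied its adaptive choice. For growth laws which satisfy no $(\mathrm H_\beta)$, we have the bound \eqref{risk} and the lower bounds of Proposition \ref{prop:lower}, but no exact rate. Finally, the polynomial rates are proved for equal division, exact size measurements and one known growth law shared by all cells. Variability between cells or measurement noise may blur the singularity, and would need a separate analysis.

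\begin{thebibliography}{99}
\bibitem{BG} D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49, 2021. arXiv:1907.11024.
\bibitem{BDE} T. Bourgeron, M. Doumic and M. Escobedo. Estimating the division rate of the growth-fragmentation equation with a self-similar kernel. \emph{Inverse Problems} 30, 2014.
\bibitem{CNW} J. Chover, P. Ney and S. Wainger. Functions of probability measures. \emph{J. Analyse Math.} 26, 1973.
\bibitem{dP} B. de Pagter. Irreducible compact operators. \emph{Math. Z.} 192, 1986.
\bibitem{DM} A. Delaigle and A. Meister. Nonparametric function estimation under Fourier-oscillating noise. \emph{Statist. Sinica} 21, 2011.
\bibitem{DH} M. Doumic and M. Hoffmann. Individual and population approaches for calibrating division rates in population dynamics: application to the bacterial cell cycle. arXiv:2108.13155, 2021.
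\bibitem{DHRR} M. Doumic, M. Hoffmann, P. Reynaud-Bouret and V. Rivoirard. Nonparametric estimation of the division rate of a size-structured population. \emph{SIAM J. Numer. Anal.} 50, 2012.
\bibitem{DOR} M. Doumic, A. Olivier and L. Robert. Estimating the division rate from indirect measurements of single cells. arXiv:1907.05108, 2019.
\bibitem{DPZ} M. Doumic, B. Perthame and J. P. Zubelli. Numerical solution of an inverse problem in size-structured population dynamics. \emph{Inverse Problems} 25, 2009.
\bibitem{Ehr} L. Ehrenpreis. Solution of some problems of division, IV. \emph{Amer. J. Math.} 82, 1960.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1991.
\bibitem{GM} P. Gabriel and H. Martin. Steady distribution of the incremental model for bacteria proliferation. arXiv:1803.04950, 2018.
\bibitem{Hall} A. J. Hall, G. C. Wake and P. W. Gandar. Steady size distributions for cells in one-dimensional plant tissues. \emph{J. Math. Biol.} 30, 1991.
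\bibitem{Johannes} J. Johannes. Deconvolution with unknown error distribution. \emph{Ann. Statist.} 37, 2009.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1976.
\bibitem{Katz} Y. Katznelson. \emph{An Introduction to Harmonic Analysis}. Cambridge University Press, 2004.
\bibitem{MN} J. M. Mitchison and P. Nurse. Growth in cell length in the fission yeast \emph{Schizosaccharomyces pombe}. \emph{J. Cell Sci.} 75, 1985.
\bibitem{PZ} B. Perthame and J. P. Zubelli. On the inverse problem for a size-structured population model. \emph{Inverse Problems} 23, 2007.
\bibitem{Rudin} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10, 1959.
\bibitem{Sch} H. H. Schaefer. \emph{Banach Lattices and Positive Operators}. Springer, 1974.
\bibitem{Taheri} S. Taheri-Araghi et al. Cell-size control and homeostasis in bacteria. \emph{Current Biology} 25, 2015.
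\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
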